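# Mimicking the oracle Benjamini–Hochberg procedure under a fixed fraction of outliers: how heavy must the null tails be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple testing with independent observations, when the null has a known symmetric unimodal density $g$ with an unknown center and the alternatives are arbitrary. Roquain and Verzelen asked when one can asymptotically control the false discovery rate while making as many true discoveries as the Benjamini–Hochberg procedure that knows the center. Their positive answers require a vanishing fraction of alternatives. We treat a fixed fraction, for which the center cannot be estimated consistently.

Assume that $\log g$ is uniformly continuous, and let $\overline G$ be the tail function of $g$. We prove that the oracle can be mimicked at some positive fraction and some level below $1/2$ if and only if $g(x)-g(x+1)=O(\overline G(x)^2)$. In that case every fraction below $1/2$ is tolerated at small enough levels. The condition excludes all nulls with finite variance, and a Student null satisfies it exactly when it has $\nu\le2$ degrees of freedom. For $\nu>2$, level $\alpha$ and a small fraction $\varepsilon$, the unavoidable excess false discovery rate has order $(\alpha\varepsilon)^{\nu/(\nu-2)}$. Finally, very heavy-tailed examples show that the universal impossibility threshold of Roquain and Verzelen cannot be lowered.

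## 1. Introduction

### 1.1. Background

The procedure of Benjamini and Hochberg (1995), BH for short, controls the false discovery rate (FDR) when the null distribution is known. Following Efron (2004), the null is often fitted on the very data being tested.

Roquain and Verzelen (2022), henceforth RV, studied the cost of this step when at most $k$ of the $n$ observations are non-null, with arbitrary distributions. Their benchmark, the oracle, is BH with the true null. They call a procedure AMO (asymptotically mimicking the oracle) if it controls the FDR and makes at least as many true discoveries as the oracle, in an asymptotic sense recalled below. For a Gaussian null with unknown mean and variance, the boundary lies at $k\asymp n/\log n$.

RV also studied location families with a known density $g$. For $g(x)\propto e^{-|x|^\zeta/\zeta}$ with $\zeta>1$, they found the boundary $n/(\log n)^{1-1/\zeta}$. For heavier tails their results leave a wide gap. Their upper bound yields an AMO procedure only when $k=o(n)$. Their general impossibility result at level $\alpha$ only starts when $k/n$ exceeds
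$$\pi_\alpha=\frac{\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}},\tag{1}$$
which is close to $1/2$ at the usual levels.

### 1.2. Aim

We study this gap, that is, the regime $k=\varepsilon n$ with $\varepsilon$ fixed. No estimator of the center is then uniformly consistent, and the data are compatible with several oracles that reject different sets. The question is the following.

*For which null densities can one procedure be as powerful as all these oracles and still control the FDR?*

### 1.3. Our contribution

For nulls with a uniformly continuous log-density, we give a necessary and sufficient tail condition for mimicking the oracle at some positive fraction and some level. A second, stronger condition decides whether one can retain each true discovery of the oracle, and not only match their number. For standard families the conclusions are as follows.

| Null | An AMO procedure exists | The oracle's true discoveries can be retained at a fixed fraction |
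|---|---|---|
| Laplace, logistic, Student with $\nu>2$ | if and only if $k=o(n)$ | no |
| Student with $1<\nu\le2$ | for $k=\varepsilon n$, $\varepsilon$ small | no |
| Student with $\nu\le1$ | for $k=\varepsilon n$, $\varepsilon$ small | yes |

For a Cauchy null at level $0.1$, for instance, an explicit procedure tolerates 44% of arbitrary alternatives, and no procedure tolerates 49%. We also show that (1) is the best threshold valid for all $g$. For Student nulls with $\nu>2$ and for the Laplace null, we determine the order of the excess FDR at small $\varepsilon$.

The exponents $1$ and $2$ have a simple origin. The oracle has FDR $\alpha n_0/n$, where $n_0$ is the number of true nulls, so it leaves part of the level unused. With tails of index $\nu$, its threshold can be as low as $t$ only if a fraction of order $t^{-\nu}$ of the data is non-null. This gives a relative margin of order at least $t^{-\nu}$. Widening the rejection region on both sides has relative cost of order $t^{-1}$, whereas translating it costs only order $t^{-2}$.

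### 1.4. Related work

The closest work is Section 5 of RV (we use the numbering of the arXiv version). In addition to the results above, their Proposition 5.6 establishes a loss of power for the Laplace null at a fixed fraction. It assumes $\mathrm{FDR}\le\alpha n_0/n$, which is stricter than the AMO requirement. The difference is essential: under that constraint, mimicking fails even for the Cauchy null (Remark A.1).

We take from RV the reduction to two-group mixtures, the mixture that yields (1), and a leave-one-out device for the median. See also Ferreira and Zwinderman (2006) for leave-one-out analyses of BH. Our main lower bound views a lightly contaminated sample as a more heavily contaminated one with another center. This idea appears in RV and is central to Luo and Gao (2024), who study robust confidence intervals.

Fixed fractions have been handled under restrictions on the alternatives that restore consistent estimation of the null. Carpentier, Delattre, Roquain and Verzelen (2021) treat one-sided contamination. Kotekal and Gao (2024) and Wang, Chai and Gao (2026) treat estimation and confidence intervals under Gaussian mean shifts. Here the alternatives are unrestricted.

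Spending the margin $\alpha(1-n_0/n)$ is the principle of adaptive BH procedures (Benjamini, Krieger and Yekutieli, 2006). Our second procedure fits the largest null component compatible with the data, in the spirit of Genovese and Wasserman (2004), Patra and Sen (2016) and Section 6 of RV.

### 1.5. Notation and presentation of the paper

We write $g_u=g(\cdot-u)$, with law $G_u$, and set
$$\overline G(x)=\int_x^\infty g,\qquad S=2\overline G,\qquad \Gamma(u,t)=\{y:|y-u|\ge t\}.$$
For $t\ge0$ we have $G_v(\Gamma(u,t))=\psi_t(u-v)$, where
$$\psi_t(x)=\overline G(t-x)+\overline G(t+x),\qquad \psi_t'(x)=g(t-x)-g(t+x).\tag{2}$$
The function $\psi_t$ is even, and its minimum is $\psi_t(0)=S(t)$.

Section 2 states the main results. Sections 3 and 4 derive them from one lower bound and two upper bounds, and Section 5 is a discussion. The three bounds are proved in the appendix.

## 2. Setting and presentation of the main results

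### 2.1. Framework

Let $\mathcal G$ be the class of symmetric continuous densities that are non-increasing on $\mathbb R_+$. We call $g\in\mathcal G$ *regular* if it is positive and $\log g$ is uniformly continuous. Then
$$\lambda(\mu)=\sup_{|x-y|\le\mu}g(x)/g(y)$$
is finite and tends to $1$ as $\mu\to0$. The Laplace, logistic and Student densities are regular.

We observe independent variables $Y_1,\dots,Y_n$. More than half of them have law $G_\theta$, with $\theta$ unknown, and their indices form the set $\mathcal H_0$. The remaining indices form $\mathcal H_1$, and the corresponding laws are arbitrary. We put $n_0=|\mathcal H_0|$ and $\pi_0=n_0/n$.

Let $\mathrm{BH}_\alpha(u)$ be the set rejected by BH at level $\alpha$ with the $p$-values $p_i(u)=S(|Y_i-u|)$. The oracle is $\mathrm{BH}^*_\alpha=\mathrm{BH}_\alpha(\theta)$, with $p$-values $p_i^*=p_i(\theta)$.

### 2.2. Criteria

A procedure $R=R(Y)\subset\{1,\dots,n\}$ has false discovery proportion $\mathrm{FDP}=|R\cap\mathcal H_0|/(|R|\vee1)$. With suprema over all distributions such that $|\mathcal H_1|\le k$, define
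$$\begin{aligned}
\mathbf I(R,k)&=\sup\mathbb E[\mathrm{FDP}],\\
\mathbf{II}(R,k,\beta)&=\sup\mathbb P\big(|R\cap\mathcal H_1|<|\mathrm{BH}^*_\beta\cap\mathcal H_1|\big),\\
\mathbf{III}(R,k,\beta)&=\sup\mathbb P\big(\mathrm{BH}^*_\beta\cap\mathcal H_1\not\subset R\big).
\end{aligned}$$
The first two criteria are those of RV, and $\mathbf{II}\le\mathbf{III}$. A family $(R_\alpha)$ is *AMO* for the sparsity $k_n$ if, for some $\eta_n\to0$,
$$\limsup_n\sup_{1/n<\alpha<1/2}\{\mathbf I(R_\alpha,k_n)-\alpha\}\le0,\qquad \sup_{1/n<\alpha<1/2}\mathbf{II}(R_\alpha,k_n,\alpha(1-\eta_n))\to0.$$
We also need a version of this property at a single level.

**Definition 2.1.** Fix $\alpha,\varepsilon\in(0,1/2)$.

- A sequence of procedures $R$ is *matching* if $\mathbf{II}(R,\varepsilon n,\beta)\to0$ for every $\beta<\alpha$. It is *covering* if the same holds for $\mathbf{III}$.
- The oracle can be *mimicked* at $(\alpha,\varepsilon)$ if some matching sequence has $\limsup_n\mathbf I(R,\varepsilon n)\le\alpha$. It can be *strongly mimicked* if some covering sequence does.
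- The *excess FDR* $\mathcal E_g(\alpha,\varepsilon)$ is the infimum of $(\limsup_n\mathbf I(R,\varepsilon n)-\alpha)_+$ over matching sequences.

An AMO procedure for $k_n=\varepsilon n$ mimics the oracle at $(\alpha,\varepsilon)$ for every $\alpha\in(0,1/2)$.

### 2.3. Presentation of the results

The two tail conditions are, as $x\to\infty$,
$$g(x)=O\big(\overline G(x)^2\big),\tag{T1}$$
$$g(x)-g(x+1)=O\big(\overline G(x)^2\big).\tag{T2}$$

**Theorem 2.2.** *Let $g$ be regular.*

*(i) Suppose that (T2) fails, as it does whenever $g$ has finite variance. Then $\mathcal E_g(\alpha,\varepsilon)>0$ for all $\alpha,\varepsilon\in(0,1/2)$, and an AMO procedure exists if and only if $k_n=o(n)$.*

*(ii) Suppose that (T2) holds. For every $\varepsilon<1/2$ there is $\alpha_0>0$ such that the oracle can be mimicked at $(\alpha,\varepsilon)$ for all $\alpha\le\alpha_0$. If moreover $g$ is differentiable for large $x$ with $|g'(x)|=O(\overline G(x)^2)$, then an AMO procedure exists for $k_n=\varepsilon n$, for some $\varepsilon>0$.*

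Thus, as the level tends to zero, the largest tolerable fraction tends either to $0$ or to $1/2$.

Define $D_\varepsilon$ by $S(D_\varepsilon)=(1-2\varepsilon)/(1-\varepsilon)$. This is the maximal bias of the median under contamination $\varepsilon$ (Huber, 1964). It satisfies $D_\varepsilon\sim\varepsilon/(2g(0))$ as $\varepsilon\to0$.

**Theorem 2.3.** *Let $g$ be regular.*

*(i) Suppose that (T1) fails, as it does whenever $g$ has a finite first moment. Then the oracle cannot be strongly mimicked at any $(\alpha,\varepsilon)$.*

*(ii) Suppose that (T1) holds, and let $M=\sup_{\mathbb R}g/\overline G^2$. The oracle can be strongly mimicked at $(\alpha,\varepsilon)$ whenever $MD_\varepsilon<(1-\alpha)/\alpha$. If $MD_\varepsilon<1$, an AMO procedure exists for $k_n=\varepsilon n$.*

The next result shows that the threshold (1) is sharp. Part (i) is essentially Theorem 5.2 of RV, and part (ii) is new.

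**Theorem 2.4.** *Let $\alpha,\varepsilon\in(0,1/2)$.*

*(i) If $\varepsilon>\pi_\alpha$, the oracle cannot be mimicked at $(\alpha,\varepsilon)$ for any $g\in\mathcal G$.*

*(ii) If $\varepsilon<\pi_\alpha$, it can be strongly mimicked at $(\alpha,\varepsilon)$ for the density $g(x)=\frac\nu2(1+|x|)^{-1-\nu}$, provided that $\nu>0$ is small enough.*

*Moreover, the supremum of the fractions $\varepsilon$ for which some $g\in\mathcal G$ admits an AMO procedure with $k_n=\varepsilon n$ equals $\sqrt2-1$.*

Finally, we quantify the failure in Theorem 2.2(i) for two families.

**Theorem 2.5.** *For the Student null with $\nu>2$ degrees of freedom, there are $c,C,\varepsilon_0>0$, depending only on $\nu$, such that*
$$c(\alpha\varepsilon)^{\nu/(\nu-2)}\le\mathcal E_g(\alpha,\varepsilon)\le C(\alpha\varepsilon)^{\nu/(\nu-2)}\qquad\text{for all }\alpha<1/2,\ \varepsilon\le\varepsilon_0.$$
*For the Laplace null, the same holds with exponent $1$.*

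## 3. Lower and upper bounds

### 3.1. Lower bound

**Theorem 3.1.** *Let $g$ be regular, $\alpha,\varepsilon\in(0,1/2)$ and $t>\mu>0$. Put $p=S(t)$ and $\lambda=\lambda(\mu)$, and assume*
$$(1-\varepsilon)\lambda<1-p/\alpha.\tag{3}$$
*Define*
$$\Delta_1=\frac{\psi_t(\mu)-p}{(\lambda-1)p},\qquad \Delta_2=\frac{S(t-\mu)-p}{p}.$$
*If $\alpha\Delta_1>2p$, every matching sequence satisfies*
$$\liminf_n\mathbf I(R,\varepsilon n)\ge\alpha+\tfrac13(\alpha\Delta_1-2p).$$
*The same holds for covering sequences, with $\Delta_2$ in place of $\Delta_1$. Both statements remain valid along any subsequence of $n$.*

In the proof, the data consist of noise centered at $0$ and a few strong signals. The oracle centered at $0$ finds all the signals, so a matching procedure must reject everything that this oracle rejects. The same data can also be read as noise centered at $\mu$ with many more alternatives. To match that second oracle, the procedure must add rejections, and all of them are false under the first reading.

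To apply the theorem, we record what the tail conditions imply.

**Lemma 3.2.** *Under (T2), $g=O(\overline G^{3/2})$ and $g$ has infinite variance. Under (T1), $g$ has an infinite first moment.*

*Proof.* Assume (T2). For large $x$ and any integer $m\ge1$,
$$g(x)\le g(x+m)+Cm\overline G(x)^2\le\overline G(x)/m+Cm\overline G(x)^2.$$
Taking $m=\lceil\overline G(x)^{-1/2}\rceil$ gives $g=O(\overline G^{3/2})$. Hence $\overline G^{-1/2}$ has a bounded derivative, and $\overline G(x)\ge cx^{-2}$ for large $x$. Under (T1), $1/\overline G$ has a bounded derivative, so $\overline G(x)\ge c/x$ for large $x$. ∎

Let us deduce the negative statements of Theorems 2.2 and 2.3. Fix $\mu>0$ with $(1-\varepsilon)\lambda(\mu)<1$. Then $\lambda<2$, and (3) holds for all large $t$.

Suppose that $\alpha\Delta_1\le2p$ for all large $t$. By (2),
$$\frac\mu2\big[g(t)-g(t+\mu/2)\big]\le\psi_t(\mu)-p\le\frac{2S(t)^2}{\alpha}.$$
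Summing $\lceil2/\mu\rceil$ such inequalities gives (T2). So if (T2) fails, Theorem 3.1 applies for some $t$ and gives $\mathcal E_g(\alpha,\varepsilon)>0$. Used along a subsequence on which $k_n\ge\varepsilon n$, it also rules out AMO procedures unless $k_n=o(n)$.

Similarly, if $\alpha\Delta_2\le2p$ for all large $t$, then $2\mu g(t)\le2S(t)^2/\alpha$, which is (T1). This proves Theorem 2.3(i).

### 3.2. Upper bound: retaining the oracle's discoveries

Fix $D>D_\varepsilon$. Let $\tilde\theta=Y_{(\lceil n/2\rceil)}$ be the sample median. The interval $J=[\tilde\theta-D,\tilde\theta+D]$ contains $\theta$ with high probability. The usual way to use such an interval is to take the largest $p$-value over it (Berger and Boos, 1994). We take the smallest:
$$\underline p_i=\min_{u\in J}p_i(u)=S(|Y_i-\tilde\theta|+D).$$
For a cap $c\in(0,1)$, the *optimistic procedure* is
$$R^{o}=\{i:\underline p_i\le T\},\qquad T=\max\big\{x\in[0,c]:\ |\{i:\underline p_i\le x\}|\ge nx/\alpha\big\}.\tag{4}$$

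**Theorem 3.3.** *Let $g$ be regular, $\varepsilon\in(0,1/2)$ and $D>D_\varepsilon$.*

*(i) Let $\alpha_0\in(0,1/2]$ and $\frac{\alpha_0\varepsilon}{1-\alpha_0(1-\varepsilon)}<c<\alpha_0$. Assume that*
$$\frac1{S(t)}-\frac1{S(t-2D)}\le\frac{1-\alpha_0}{\alpha_0}\qquad\text{whenever }S(t)\le c.\tag{5}$$
*Then $\mathbf I(R^o,\varepsilon n)\le\alpha+o(1)$ and $\mathbf{III}(R^o,\varepsilon n,\alpha)\to0$, uniformly in $\alpha\le\alpha_0$.*

*(ii) If $c=1/2$ and $\lambda(2D)\le2$, then $\mathbf I(R^o,\varepsilon n)\le\alpha\lambda(2D)^2+o(1)$ and $\mathbf{III}(R^o,\varepsilon n,\alpha)\to0$, uniformly in $\alpha\le1/2$.*

Since $(1/S)'=g/(2\overline G^2)$, the left side of (5) is at most $MD$. Theorem 2.3(ii) follows.

If $k_n=o(n)$, apply part (ii) with $D=2D_\varepsilon$ and let $\varepsilon$ tend to zero slowly enough. This gives an AMO procedure and completes the proof of Theorem 2.2(i).

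### 3.3. Upper bound: matching the number of discoveries

When (T2) holds and (T1) fails, no valid procedure is covering. We must then choose one center carefully.

Let $H$ be the empirical measure of the data, and let $\mathcal A$ be the class of unions of at most two intervals. Put $\delta=n^{-1/3}$ and $\tau=n^{-1/10}$. Given a tolerance $\eta\in[0,1/2]$, the *recentered procedure* $R^r$ is defined as follows.

1. Let $p=\frac\alpha n\max_{u\in J}|\mathrm{BH}_\alpha(u)|$. If $p\le\tau$, return $R^o$ with cap $\tau$.
2. Otherwise, choose $(\hat u,\hat w)\in J\times[0,1]$ with $\hat w$ maximal subject to
$$F(A):=H(A)-\hat wG_{\hat u}(A)\ge-\delta\quad\text{for all }A\in\mathcal A.\tag{6}$$
3. Put $a=1-\hat w$, $b=a+\eta$ and $\gamma=abp/8$. Define $t'$ by $S(t')=p(1+b/4)$.
4. Choose $\hat v\in J$ maximizing $F(\Gamma(v,t'))-\gamma\mathbf 1\{v\ne\hat u\}$, and return $\{i:Y_i\in\Gamma(\hat v,t')\}$.

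The maxima exist by compactness and upper semicontinuity. Ties are broken in favor of the smallest center.

Step 2 finds a lower bound $a$ on the non-null fraction, and Step 3 spends part of the resulting margin. Step 4 moves the rejection region to where the unexplained mass is largest.

**Theorem 3.4.** *Let $g$ be regular with $g(x)/\overline G(x)\to0$ as $x\to\infty$. Let $\varepsilon\in(0,1/2)$, $D>D_\varepsilon$, $\alpha_0\in(0,1/2]$ and $\eta\in[0,1/2]$. Assume that every $x$ with $S(x)\le8\alpha_0(\varepsilon+Dg(0))$ satisfies*
$$x\ge2D,\qquad g(x)\le\frac{g(D)S(x)}{40},\tag{7}$$
$$g(x-2D)-g(x+2D)\le\frac{g(D)S(x)}{600}\Big(\frac{S(x)}{\alpha_0}+\eta\Big).\tag{8}$$
*Then $\mathbf I(R^r,\varepsilon n)\le\alpha(1+\eta)+o(1)$ and $\mathbf{II}(R^r,\varepsilon n,\alpha)\to0$, uniformly in $\alpha\le\alpha_0$.*

Let us deduce Theorem 2.2(ii), taking $\eta=0$ and $D=2D_\varepsilon$. By Lemma 3.2, $g/\overline G\to0$.

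First fix $\varepsilon$ and let $\alpha_0\to0$. Only large values of $x$ are then concerned, so (7) holds. By (T2) and the bound $S(x-2D)\le\lambda(2D)S(x)$, the left side of (8) is $O(S(x)^2)$. Hence (8) holds for small $\alpha_0$.

Next assume $|g'|=O(\overline G^2)$, take $\alpha_0=1/2$ and let $\varepsilon\to0$. Again only large values of $x$ are concerned. The left side of (8) is at most $CDS(x)^2$, with $C$ independent of $D\le1$. Hence (7) and (8) hold for small $\varepsilon$, and $R^r$ is AMO.

## 4. Application to specific null distributions

### 4.1. The Cauchy distribution

Write $x=\cot\varphi$ with $\varphi\in(0,\pi)$. Then $g(x)/\overline G(x)^2=\pi\sin^2\varphi/\varphi^2$, so $M=\pi$. By Theorem 2.3, the oracle can be strongly mimicked as soon as
$$\pi\tan\Big(\frac{\pi\varepsilon}{2(1-\varepsilon)}\Big)<\frac{1-\alpha}{\alpha}.$$
At $\alpha=0.1$ this holds for $\varepsilon=0.44$, while $\pi_{0.1}<0.487$. For $\varepsilon=0.16$ the left side is below $1$, so an AMO procedure exists for $k_n=0.16\,n$.

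### 4.2. Pareto distributions: proof of Theorem 2.4

Part (i) is proved at the end of Appendix A. For part (ii), let $\alpha_0\le1/2$. The inequality $\varepsilon<\pi_{\alpha_0}$ is equivalent to $\alpha_0(1-\varepsilon)^2<1-2\varepsilon$, and hence to
$$\frac{\alpha_0\varepsilon}{1-\alpha_0(1-\varepsilon)}<\frac{1-2\varepsilon}{1-\varepsilon}.$$
Choose $c<s$ strictly between these two numbers, with $c<\alpha_0$. Here $S(x)=(1+x)^{-\nu}$ for $x\ge0$, so $D=s^{-1/\nu}-1$ exceeds $D_\varepsilon$.

If $S(t)\le c$, then $y=1+t\ge c^{-1/\nu}$. For small $\nu$ this gives $t\ge2D$ and
$$\frac1{S(t)}-\frac1{S(t-2D)}=y^\nu-(y-2D)^\nu\le2Dy^{\nu-1}\le\frac2c\Big(\frac cs\Big)^{1/\nu}.$$
The right side tends to $0$ with $\nu$, so Theorem 3.3(i) applies.

Taking $\alpha_0=\alpha$ proves (ii). Taking $\alpha_0=1/2$ gives an AMO procedure for every $\varepsilon<\pi_{1/2}=\sqrt2-1$. If instead $\varepsilon>\sqrt2-1$, then $\varepsilon>\pi_\alpha$ for some $\alpha<1/2$, and part (i) applies. ∎

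### 4.3. Student and Laplace distributions: proof of Theorem 2.5

For a Student null, $\log g$ is Lipschitz, and at infinity
$$S(x)\asymp x^{-\nu},\qquad g(x)\asymp x^{-\nu-1},\qquad -g'(x)\asymp x^{-\nu-2}\asymp S(x)^{1+2/\nu}.$$
Thus (T1) holds exactly when $\nu\le1$. Both (T2) and $|g'|=O(\overline G^2)$ hold exactly when $\nu\le2$. Now let $\nu>2$, and let $\varepsilon$ be small. All constants below depend only on $\nu$.

*Lower bound.* Take $\mu=c_1\varepsilon$, with $c_1$ so small that $\lambda(\mu)\le1+\varepsilon/2$. For large $t$, (2) gives $\psi_t(\mu)-p\ge c_2\mu^2p^{1+2/\nu}$, and therefore $\Delta_1\ge c_3\varepsilon p^{2/\nu}$. Choose $t$ such that $p=(c_3\alpha\varepsilon/4)^{\nu/(\nu-2)}$. Then $\alpha\Delta_1\ge4p$. For small $\varepsilon$, the value of $t$ is large and $p/\alpha\le\varepsilon/2$, so (3) holds. Theorem 3.1 gives $\mathcal E_g\ge2p/3$.

*Upper bound.* Apply Theorem 3.4 with $D=2D_\varepsilon$ and $\alpha_0=\alpha$. Condition (7) holds for small $\varepsilon$, uniformly in $\alpha$. Condition (8) follows from an inequality of the form
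$$C_1\varepsilon S(x)^{2/\nu}\le S(x)/\alpha+\eta.$$
By Young's inequality, this holds with $\eta=(C_1\varepsilon\alpha^{2/\nu})^{\nu/(\nu-2)}$. Hence $\mathcal E_g\le\alpha\eta=(C_1\alpha\varepsilon)^{\nu/(\nu-2)}$.

*Laplace null.* Here $\lambda(\mu)=e^\mu$ and $\psi_t(\mu)=p\cosh\mu$, so $\Delta_1=(1-e^{-\mu})/2$. Let $t\to\infty$ and then $e^{-\mu}\downarrow1-\varepsilon$ in Theorem 3.1. This gives $\mathcal E_g\ge\alpha\varepsilon/6$. For small $\varepsilon$, Theorem 3.3(ii) gives $\mathcal E_g\le\alpha(e^{4D_\varepsilon}-1)\le C\alpha\varepsilon$. ∎

## 5. Discussion

Consistent estimation of the null is not necessary for mimicking the oracle. For regular nulls, what matters at a fixed fraction is whether the level left unused by BH pays for the uncertainty on the center. Conditions (T1) and (T2) describe exactly when it can.

Several questions remain open. For a given density and level, we only bound the largest tolerable fraction. Our AMO statement, which covers all levels up to $1/2$, uses a derivative condition slightly stronger than (T2). The shape and scale of the null are assumed known throughout. Finally, the guarantees are asymptotic, and the constants of the recentered procedure were chosen for the proof rather than for practical use.

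## Appendix A. Proof of Theorem 3.1

"With high probability" means with probability tending to one. We identify a density with its measure.

### Step 1: reduction to mixtures

Let the $Y_i$ be i.i.d. with a density $h$ that does not depend on $n$. Call $(u,w)$ a *decomposition* of $h$ if $1-\varepsilon<w<1$, $h\ge wg_u$ and $h\ne g_u$.

Given a decomposition, we can generate the data by declaring each index null with probability $w$. Nulls are drawn from $g_u$, and non-nulls from $(h-wg_u)/(1-w)$. With high probability there are at most $\varepsilon n$ non-nulls. Conditionally on such labels, the data follow our model with $\theta=u$. The three risks in this mixture are therefore bounded by $\mathbf I$, $\mathbf{II}$ and $\mathbf{III}$, up to $o(1)$. The law of $(Y,R)$ does not depend on the decomposition.

We use two further facts.

**(a)** If $h(\Gamma(u,t))>S(t)/\alpha$, then for some $\beta<\alpha$ the set $\mathrm{BH}_\beta(u)$ contains $\{i:Y_i\in\Gamma(u,t)\}$ with high probability. This follows from the law of large numbers.

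**(b)** Given $Y$, the labels are independent, and $i$ is non-null with probability $1-wg_u(Y_i)/h(Y_i)$. If this probability is at least $\kappa>0$ on an index set $E=E(Y)$, then
$$\mathbb P(E\not\subset R)\le\kappa^{-1}\,\mathbb P(E\cap\mathcal H_1\not\subset R).$$

### Step 2: the least favorable density

By (3), we have $p<\alpha$ and $1<\lambda<2$. Let $w_0=(1-p/\alpha)/(1-p)$. Then $w_0p+1-w_0=p/\alpha$ and $(1-\varepsilon)\lambda<w_0<1$.

Take $w\in((1-\varepsilon)\lambda,w_0)$, a small $\xi>0$, and a density $f$ supported in $[t+\mu,\infty)$. Define
$$h=wg+\frac\xi p\,g\,\mathbf 1_{\Gamma(0,t)}+(1-w-\xi)f.$$
For $u\in\{0,\mu,-\mu\}$ and small $\xi$,
$$h(\Gamma(u,t))\ge wp+1-w-\xi>p/\alpha,$$
so (a) applies to these three centers. The pair $(0,w)$ is a decomposition. So is $(\pm\mu,w')$ for every $w'\in(1-\varepsilon,w/\lambda]$.

### Step 3: a matching sequence makes extra rejections

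Let $E_0=\{i:Y_i\in\Gamma(0,t)\}$. Under $(0,w)$ all non-nulls belong to $E_0$, so the oracle rejects them all with high probability. A matching sequence must do the same. Each index in $E_0$ is non-null with conditional probability at least $\xi/(wp+\xi)$. By (b), $E_0\subset R$ with high probability.

Now use the decomposition $(\mu,w/\lambda)$, whose non-null part is $h_1=h-(w/\lambda)g_\mu$. With $q=\psi_t(\mu)$,
$$h_1(\Gamma(\mu,t))\ge wq+1-w-\xi-\frac w\lambda p,\qquad h_1(\Gamma(0,t))=wp+1-w-\frac w\lambda q.$$
By (a), the matching property and the law of large numbers, the number of non-nulls in $R\setminus E_0$ is at least
$$n\big[w(1+\lambda^{-1})(q-p)-\xi-o_P(1)\big].$$

Outside $\Gamma(0,t)$ we have $h=wg$. There the conditional probability of being non-null is $1-g_\mu/(\lambda g)\le1-\lambda^{-2}$. By Hoeffding's inequality given $Y$, the number of non-nulls in $R\setminus E_0$ is at most $(1-\lambda^{-2})|R\setminus E_0|+o_P(n)$.

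Put $\xi'=\xi/(1-\lambda^{-2})$. Comparing the two bounds gives
$$\frac{|R\setminus E_0|}n\ge\frac{w\lambda(q-p)}{\lambda-1}-\xi'-o_P(1)\ge wp\Delta_1-\xi'-o_P(1).$$
This statement involves only $(Y,R)$, so it also holds under $(0,w)$. Under that decomposition, every index outside $E_0$ is null. Adding the nulls in $E_0$, we obtain, with $\Delta=\Delta_1$,
$$|R\cap\mathcal H_0|/n\ge wp(1+\Delta)-\xi'-o_P(1).\tag{9}$$

### Step 4: a covering sequence makes extra rejections

Use the decompositions $(\pm\mu,w')$ with $1-\varepsilon<w'<w/\lambda$. Every index is non-null with conditional probability at least $1-w'\lambda/w>0$. By (a) and (b), with high probability a covering sequence rejects all observations in
$$\Gamma(\mu,t)\cup\Gamma(-\mu,t)=\Gamma(0,t-\mu).$$
Under $(0,w)$, this gives (9) with $\Delta=\Delta_2$.

### Conclusion

Under $(0,w)$ there are $n(1-w+o_P(1))$ non-nulls. Combine this with (9) and take expectations. Then let $\xi\to0$ and $w\uparrow w_0$. Since $w_0p/(1-w_0)=(\alpha-p)/(1-\alpha)$, we obtain
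$$\liminf_n\mathbf I(R,\varepsilon n)\ge\frac{(1+\Delta)(\alpha-p)}{(1+\Delta)(\alpha-p)+1-\alpha}=\alpha+\frac{(1-\alpha)\,[\alpha\Delta-p(1+\Delta)]}{(1+\Delta)(\alpha-p)+1-\alpha}.\tag{10}$$
Both $\psi_t(\mu)$ and $S(t-\mu)$ are at most $\lambda p$, so $\Delta\le1$ in both cases. In the last fraction, the numerator is at least $(\alpha\Delta-2p)/2$ and the denominator is at most $3/2$. This proves the theorem. Every step is valid along a subsequence. ∎

**Remark A.1.** The bound (10) is strictly increasing in $\Delta$ and equals $\alpha w_0$ at $\Delta=0$. Moreover $\Delta_1>0$ for arbitrarily large $t$, since $g$ is not eventually constant. Hence, for a regular $g$, no matching sequence satisfies $\mathrm{FDR}\le\alpha n_0/n+o(1)$ uniformly over the model.

### Proof of Theorem 2.4(i)

We use the mixture of RV. Take $\varepsilon'\in(\pi_\alpha,\varepsilon)$ and $z=D_{\varepsilon'}$. Then $h=(1-\varepsilon')\max(g_z,g_{-z})$ is a density, with decompositions $(\pm z,1-\varepsilon')$.

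We have $h(\Gamma(z,z))=1-\varepsilon'$, which exceeds $S(z)/\alpha$ because $\varepsilon'>\pi_\alpha$. By (a), the oracle centered at $z$ makes true discoveries with high probability. A matching sequence is therefore nonempty with high probability.

For each index, the conditional null probabilities under the two decompositions sum to at least $1$. The two FDRs thus sum to at least $1-o(1)$, and $\liminf_n\mathbf I(R,\varepsilon n)\ge1/2>\alpha$. ∎

## Appendix B. Proof of Theorem 3.3

From now on, $o(1)$ terms and "large $n$" are uniform in $\alpha$ and in all distributions with $|\mathcal H_1|\le\varepsilon n$.

### Step 1: a good event

Let $H_0(A)=|\{i\in\mathcal H_0:Y_i\in A\}|/n$, and define
$$\Omega=\big\{|H_0(A)-\pi_0G_\theta(A)|\le\delta\ \text{ for all }A\in\mathcal A\big\}.$$
By the DKW inequality (Massart, 1990), the empirical distribution function of $m$ i.i.d. variables deviates by more than $x$ in supremum norm with probability at most $2e^{-2mx^2}$. Hence $\mathbb P(\Omega^c)\le2e^{-n^{1/3}/16}$.

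Since $D>D_\varepsilon$, we have $(1-\varepsilon)(1-\overline G(D))>1/2$. On $\Omega$ and for large $n$, each of the half-lines $(-\infty,\theta+D]$ and $[\theta-D,\infty)$ therefore contains more than half of the data. Thus $\theta\in J$, and $\underline p_i\le p_i^*$ for all $i$.

Let $T^*=\alpha|\mathrm{BH}^*_\alpha|/n$ be the oracle's threshold. By (4),
$$\text{on }\Omega,\qquad T^*\le c\ \Longrightarrow\ \mathrm{BH}^*_\alpha\subset R^o.\tag{11}$$

### Step 2: small thresholds

The FDP does not concentrate when there are few rejections. The next lemma handles this case for both procedures. Put
$$\rho_n=\sup\{S(x-2D)/S(x):S(x)\le\tau\}.$$

**Lemma B.1.** *Let $B$ be either the empty event or the event $\{p>\tau\}$ of Section 3.3. Let $R$ coincide outside $B$ with $R^o$, for a cap $c\ge\tau$. Assume that $\rho_n\le2$ and that, for some $\alpha'\in[\alpha,1]$,*
$$\mathrm{FDP}\le\alpha'+o(1)\quad\text{on }\Omega\cap\big(B\cup\{T\ge\tau/4\}\big).$$
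*Then $\mathbb E[\mathrm{FDP}]\le\alpha'\rho_n+o(1)$.*

*Proof.* Let $U=\tau/4$ on $B$, and $U=\min(T,\tau/4)$ otherwise. As in RV, let $Y^{(i)}$ be the sample in which $Y_i$ is replaced by $\mathrm{sign}(Y_i-\theta)\times\infty$. Let $U_i>0$ be the value of $U$ for this sample, and put
$$Z_i=\mathbf 1\{p_i^*\le\rho_nU_i\}/U_i.$$
For $i\in\mathcal H_0$, the symmetry of $g$ makes the uniform variable $p_i^*$ independent of $Y^{(i)}$. Hence $\mathbb EZ_i=\rho_n$.

Work on $\Omega$, and consider an index with $p_i^*\le\rho_n\tau/4$. For large $n$ we have $|Y_i-\theta|>D$, so the replacement changes neither the median nor $J$. It does not affect $B$ either. Indeed, $p_i(u)\le\rho_np_i^*\le\tau$ for all $u\in J$, and $B$ depends only on the counts $|\{j:p_j(u)\le x\}|$ for $u\in J$ and $x>\tau$.

The replacement sets $\underline p_i$ to zero. By (4), this cannot decrease $T$, and it leaves $T$ unchanged if $\underline p_i\le T$. There are now two cases.

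*If $U<\tau/4$*, then $R=R^o$ and $T=U$. Every $i\in R$ satisfies $p_i^*\le\rho_n\underline p_i\le\rho_nT$. Thus $U_i=T$ and $Z_i=1/T$. As $|R|\ge nT/\alpha$, we get $\mathrm{FDP}\le\frac\alpha n\sum_{i\in\mathcal H_0}Z_i$.

*If $U=\tau/4$*, then $Z_i=4/\tau$ whenever $p_i^*\le\tau/4$. Hence $\sum_{i\in\mathcal H_0}Z_i\ge n_0-4n\delta/\tau=n_0(1-o(1))$, and the assumed bound on the FDP applies.

In both cases, $\mathrm{FDP}\le\frac{\alpha'}{n_0}\sum_{i\in\mathcal H_0}Z_i+o(1)$ on $\Omega$. Taking expectations proves the lemma. ∎

### Step 3: large thresholds

Work on $\Omega\cap\{T\ge\tau/4\}$. Write $T=S(t)$ and $q=S(t-2D)$. All rejected observations lie in $\Gamma(\theta,t-2D)$, so
$$\frac{|R^o\cap\mathcal H_0|}n\le\pi_0q+\delta,\qquad \frac T\alpha\le\frac{|R^o|}n\le1-\pi_0+\pi_0q+\delta.\tag{12}$$

*Part (ii).* We have $q\le\lambda(2D)T$, so $\mathrm{FDP}\le\alpha\lambda(2D)+o(1)$. Also $\rho_n\le\lambda(2D)$, and $T^*\le\alpha\le c$ always holds. Lemma B.1 and (11) give the result.

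*Part (i).* Put $r=1/q-1$. Condition (5) gives
$$r\ge\frac1T-\frac1{\alpha_0}\ge\frac1c-\frac1{\alpha_0}=:r_0>0.$$
The second chain in (12) then yields
$$\pi_0q\,r=\pi_0(1-q)\le1-\frac T{\alpha_0}+\delta\le Tr+\delta.$$
Thus $\pi_0q\le T+\delta/r_0$. Since $\delta/\tau\to0$, (12) gives $\mathrm{FDP}\le\alpha+o(1)$. Condition (5) also implies $\rho_n\le(1-\tau/\alpha_0)^{-1}\to1$. Lemma B.1 therefore gives the FDR bound.

Finally, on all of $\Omega$ we have $T^*/\alpha\le\varepsilon+(1-\varepsilon)T^*+\delta$. By the choice of $c$, this gives $T^*\le c$ for large $n$, and (11) applies. ∎

## Appendix C. Proof of Theorem 3.4

Since $g/\overline G\to0$, we have $\rho_n\to1$. On $\Omega$ we have $\theta\in J$, so $T^*\le p$. If $p\le\tau$, then $R^r\supset\mathrm{BH}^*_\alpha$ by (11). If in addition $T\ge\tau/4$, then (12) and $q\le\rho_nT$ give $\mathrm{FDP}\le\alpha+o(1)$.

By Lemma B.1, it remains to prove that, on $\Omega\cap\{p>\tau\}$ and for large $n$,
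$$\mathrm{FDP}\le\alpha(1+\eta)\qquad\text{and}\qquad|R^r\cap\mathcal H_1|\ge|\mathrm{BH}^*_\alpha\cap\mathcal H_1|.\tag{13}$$
The argument is deterministic. Define $t$ by $S(t)=p$, and write
$$\Gamma^*=\Gamma(\theta,t),\qquad\hat\Gamma=\Gamma(\hat v,t').$$
The oracle rejects only observations in $\Gamma^*$. Let $u^*\in J$ attain the maximum defining $p$, so that $H(\Gamma(u^*,t))=p/\alpha$.

The pair $(\theta,\pi_0)$ satisfies the constraint (6). Hence $d:=\hat w-\pi_0\ge0$, $a\le\varepsilon<1/2$ and $b\le1$. Put $K=1/g(D)$. Since $2Dg(D)\le1$, we have $2D\le K$.

### Step 1: moving the center costs little compared with the margin

By (2), $|\psi_t'|\le g(0)$. On $\Omega$ this gives $p/\alpha\le\varepsilon+p+2Dg(0)+\delta$. Therefore $p\le4\alpha(\varepsilon+Dg(0))$ for large $n$. As $S(t')\le5p/4$, conditions (7) and (8) apply at both $t$ and $t'$.

It follows that $\psi_t$ and $\psi_{t'}$ are $\Lambda$-Lipschitz on $[-2D,2D]$, for a constant $\Lambda$ with
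$$K\Lambda\le\frac p{300}\Big(\frac p\alpha+\eta\Big)\le\frac p{200}.$$
Applying (6) to the complement of $\Gamma(u^*,t)$ gives
$$p/\alpha\le a+\psi_t(u^*-\hat u)+\delta\le a+p+K\Lambda+\delta.$$
Since $\alpha\le1/2$ and $\delta=o(\tau)$, we deduce $a\ge p/(3\alpha)\ge2\tau/3$. In particular $abp\ge4\tau^3/9$, and
$$K\Lambda\le bp/100,\qquad\delta=o(abp).\tag{14}$$
For all $u,v\in J$, we therefore have
$$p\le G_v(\Gamma(u,t))\le p(1+0.01b),\qquad p(1+0.25b)\le G_v(\Gamma(u,t'))\le p(1+0.26b).\tag{15}$$
Condition (7) also gives $bp/4=S(t')-S(t)\le2(t-t')g(t')\le(t-t')p/(16K)$. Thus
$$t-t'\ge4Ka.\tag{16}$$

### Step 2: a distant center has a smaller null weight

Let $z=|\theta-\hat u|/2\le D$, and cut the line at the midpoint of $\theta$ and $\hat u$. Apply (6) to the half-line containing $\hat u$, and the definition of $\Omega$ to the other one. This gives
$$1\ge(\hat w+\pi_0)\big(\tfrac12+zg(D)\big)-2\delta.$$
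Now $\hat w+\pi_0=2-2a-d\ge1$, so $zg(D)\le a+d/2+2\delta$. For large $n$,
$$|\theta-\hat u|\le K(3a+d).\tag{17}$$

### Step 3: false discoveries

The difference of two nested sets of the form $\Gamma(\cdot,\cdot)$ belongs to $\mathcal A$. By (6) and the definition of $\hat v$, for every $u\in J$,
$$F(\hat\Gamma)\ge F(\Gamma(u,t'))-\gamma\ge F(\Gamma(u,t))-\gamma-\delta.\tag{18}$$
Take $u=u^*$, and recall that $H=F+\hat wG_{\hat u}$. Since $\hat w\ge1/2$ and $\gamma\le bp/16$, (15) gives
$$H(\hat\Gamma)\ge\frac p\alpha-\gamma-\delta+0.24\,\hat wbp\ge\frac p\alpha.$$
On the other hand, $\pi_0\le1-a$, so
$$H_0(\hat\Gamma)\le(1-a)p(1+0.26b)+\delta\le p(1+0.26\eta-0.74a)+\delta\le p(1+\eta).$$
This proves the first part of (13).

### Step 4: true discoveries

Let $H_1=H-H_0$. On sets of $\mathcal A$, this measure is within $\delta$ of
$$H-\pi_0G_\theta=F+dG_{\hat u}+\pi_0(G_{\hat u}-G_\theta).$$
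By (15), $G_{\hat u}(\hat\Gamma)-G_{\hat u}(\Gamma^*)\ge0.24\,bp$. By (14) and (17), for $\Gamma\in\{\hat\Gamma,\Gamma^*\}$,
$$|G_{\hat u}(\Gamma)-G_\theta(\Gamma)|\le\Lambda|\theta-\hat u|\le0.01\,bp\,(3a+d).$$
Consequently,
$$H_1(\hat\Gamma)-H_1(\Gamma^*)\ge F(\hat\Gamma)-F(\Gamma^*)+bp\,(0.22d-0.06a)-2\delta.\tag{19}$$
Recall that $\gamma=0.125\,abp$ and $\delta=o(abp)$.

**Case 1: $d\ge a$.** By (18) with $u=\theta$, the right side of (19) is at least $0.035\,abp-3\delta$, which is positive.

**Case 2: $d<a$.** By (16) and (17), $|\theta-\hat u|\le t-t'$. Hence $\Gamma^*\subset\Gamma(\hat u,t')$. If $\hat v=\hat u$, then $R^r$ contains the oracle's rejection set. If $\hat v\ne\hat u$, the definition of $\hat v$ and (6) give
$$F(\hat\Gamma)\ge F(\Gamma(\hat u,t'))+\gamma\ge F(\Gamma^*)+\gamma-\delta.$$
The right side of (19) is then at least $0.065\,abp-3\delta$, which is again positive.

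In all cases $H_1(\hat\Gamma)\ge H_1(\Gamma^*)$. This proves the second part of (13), and the theorem. ∎
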